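# The Optimal Trade-off Between Qubits and Readout Norm in Exact Lindblad Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-dimensional Lindblad evolution with a fixed initial state and observables of norm at most one, whose expectation values admit a linear model of dimension $d$. We determine, up to absolute constants, the worst-case number of qubits of a Lindblad model that reproduces these expectations *exactly*, at all times, with observables of norm at most $\gamma$. For all $d\ge2$ and $\gamma\ge2$ this number is
$$\Theta\Big(\log d+\frac{d\log\gamma}{\gamma^{2}}\Big).$$
For $\gamma=1+\epsilon$ with $0<\epsilon\le1$, $O(d\log(2/\epsilon))$ qubits suffice and $\Omega(d)$ are necessary in the worst case. For $\gamma=1$ no bound in terms of $d$ exists, already at $d=4$. The upper bounds do not depend on the size of the original system, on its frequencies or on its decay rates. The lower bound holds with a single observable, and its second term persists if a uniform error of $1/4$ is allowed.

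## 1 Introduction

### 1.1 Context and motivation

An open quantum system is usually simulated in order to predict a few expectation values. Grigoletto, Tao, Ticozzi and Viola [1] turned this observation into two model reduction (MR) problems. The *linear* problem asks for the smallest linear system with the same outputs, and Krylov operator spaces solve it optimally. The *quantum* problem asks for the smallest Lindblad model with the same outputs, as needed to run the reduced model on quantum hardware. They approach it by enlarging the Krylov spaces to operator algebras.

This enlargement can be very costly, and the result need not be minimal. A basic question therefore remains: *if the linear model has dimension $d$, how large must a quantum model be?*

Size alone does not capture this question. Estimating an observable of norm $\gamma$ to precision $\delta$ takes $O(\gamma^2/\delta^2)$ runs. A small model whose observables have a huge norm may thus only have moved the cost elsewhere. We call the norm of the reduced observables the *gain*. The algebraic reductions of [1] have gain one, because they act on observables by completely positive contractions.

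**Key advances.** We find the full worst-case trade-off between size and gain, up to constants, for every gain bounded away from one. At gain one, no method can bound the size in terms of $d$. Any fixed excess gain changes this: $O(d)$ qubits then suffice, exactly and for all times. Larger gains reduce the size further, down to $O(\log d)$ qubits at gain $\sqrt d$. We prove that none of these orders can be improved.

**Related work.** Wolf and Pérez-García [2] showed that a bounded discrete-time signal of linear dimension $d$ is generated by a channel on $d+2$ levels. They store the linear state in coherences with a reference level. Related encodings of linear differential equations into Lindbladians appear in [3, 4], and shadow Hamiltonian simulation [5] stores expectation values in amplitudes. These works do not bound the readout normalization of a general bounded signal in terms of $d$. We use the coherence encoding only to correct a small residual error.

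The completely positive realization problem for measurement records [6, 7] concerns multi-time statistics, where a finite quantum model may not exist. Recent approximate reductions of Lindblad dynamics [8, 9] give up exactness.

The closest static results are Barvinok's approximations of convex bodies by polytopes [10], where the same binomial coefficients occur, and Nayak's bound for random access codes [11]. The latter gives $\Omega(d/\gamma^2)$ qubits when $d$ independent observables must be read. Our extra factor $\log\gamma$ comes from time-translation invariance, through an entropic relative of the Faber–Krahn inequality on the cube [12]. Our classical clock is in the spirit of phase-type representations [13].

### 1.2 Structure and summary of main results

Section 2 poses the problem and states the trade-off (Theorem 1). The proof has two parts.

- *Construction (Sec. 3).* We build a model whose dynamics depend only on the spectrum of the linear model (Theorem 2). A Hamiltonian system carries the oscillations, a classical clock carries the damping, and a third component cancels the remaining error exactly.
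- *Optimality (Sec. 4).* Precessing spins, read out one at a time by a slow pointer, force every model to have a large spectral entropy (Theorem 3). A combinatorial argument handles gain one (Proposition 1).

Section 5 treats several or unknown initial conditions, and a boundary-driven spin chain. Technical proofs are collected in the Appendix.

## 2 Quantum semigroups with bounded outputs

### 2.1 Dynamical setting and problem statement

Following [1], a *quantum dynamical semigroup with output* (QSO) consists of a Lindblad generator $\mathcal L$ in finite dimension, Hermitian observables $\{O_i\}$, and initial conditions. Until Sec. 5 there is one initial state $\rho_0$, and the outputs are
$$y_i(t)=\operatorname{tr}\big[O_i\,e^{\mathcal Lt}(\rho_0)\big],\qquad t\ge0 .$$
The QSO is *normalized* if $\|O_i\|\le1$ for all $i$. Its *linear dimension* is the least dimension of a linear system $\dot x=Fx$, $y=Cx$ that generates these outputs.

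**Problem (Quantum MR with bounded gain).** Given a normalized QSO and $\gamma\ge1$, find the least $n$ for which there are a Lindblad generator $\check{\mathcal L}$ on $\mathbb C^n$, a state $\check\rho$ and Hermitian operators $\check O_i$ such that
$$\|\check O_i\|\le\gamma,\qquad y_i(t)=\operatorname{tr}\big[\check O_i\,e^{\check{\mathcal L}t}(\check\rho)\big]\quad\forall i,\ \forall t\ge0 .$$

Let $Q(d,\gamma)$ be the supremum of $\lceil\log_2n\rceil$ over normalized QSOs of linear dimension at most $d$. Below, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

**Theorem 1 (Optimal trade-off).** *Let $d\ge2$.*

*(i) For every $\gamma\ge2$,*
$$c\Big(\log d+\frac{d\log\gamma}{\gamma^2}\Big)\le Q(d,\gamma)\le C\Big(\log d+\frac{d\log\gamma}{\gamma^2}\Big).$$

*(ii) For every $0<\epsilon\le1$, we have $cd\le Q(d,1+\epsilon)\le Cd\log(2/\epsilon)$.*

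*(iii) If $d\ge4$, then $Q(d,1)=\infty$.*

### 2.2 Signal spaces

Write $\partial=d/dt$, $\|f\|=\sup_{t\ge0}|f(t)|$ and $\|f\|_{\mathbb R}=\sup_{t\in\mathbb R}|f(t)|$. A *signal space* is a finite-dimensional complex space of bounded exponential polynomials on $[0,\infty)$ that is invariant under the shifts $S_\tau f=f(\cdot+\tau)$, $\tau\ge0$. Equivalently, it is $\ker P(\partial)$, where the roots of the polynomial $P$ lie in the closed left half-plane and those on the imaginary axis are simple.

The shifts are contractions. Each $f$ in a signal space is the sum of a trigonometric polynomial $f_0$ and a function that tends to zero. Almost periodicity gives $\|f_0\|_{\mathbb R}\le\|f\|$.

The outputs of a QSO of linear dimension at most $d$ lie in a signal space $\ker P(\partial)$ with $P$ real of degree $d$. Indeed, their minimal annihilating polynomial is real, has degree at most $d$, and divides the minimal polynomial of $\mathcal L$. It can be padded with factors $z+1$.

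A *trajectory* is a curve $\check\rho(t)=e^{\check{\mathcal L}t}(\check\rho)$. It *realizes* $f$ *with norm* $\gamma$ if $f(t)=\operatorname{tr}[\check O\check\rho(t)]$ for all $t\ge0$, for some Hermitian $\check O$ with $\|\check O\|\le\gamma$.

## 3 Construction of the reduced model

**Theorem 2 (Universal model for a given spectrum).** *Let $\mathscr V=\ker P(\partial)$ be a signal space, with $P$ real of degree $d\ge1$. For every integer $k\ge1$ and every $0<\epsilon\le1$, there is a trajectory in dimension*
$$n\le\Big(\frac{2dk}{\epsilon}\Big)^{C}\binom{d+k}{k}^{2}$$
*that realizes every real $f\in\mathscr V$ with norm $(1+\epsilon)\sqrt{1+d/k}\,\|f\|$.*

Throughout this section, the roots of $P$ are $\lambda_j=-\beta_j+i\omega_j$, $j=1,\dots,d$, listed with multiplicity. We set $\Omega=\{\omega_1,\dots,\omega_d\}=-\Omega$ and $\Gamma=\sqrt{1+d/k}$.

A function $g$ on $\mathbb R$ has *bandwidth* $b$ if $g(t)=\int e^{i\nu t}d\mu(\nu)$ for a finite complex measure $\mu$ supported on $\Omega+[-b,b]$.

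### 3.1 Reading out band-limited signals

Let $I_k=\{\mathbf n\in\mathbb N_0^d:\sum_jn_j=k\}$ and $D_k=|I_k|$, so that $D_k/D_{k-1}\le\Gamma^2$. On $\mathbb C^{I_{k-1}}\oplus\mathbb C^{I_k}$ take the Hamiltonian
$$H=\sum_{\mathbf n}E_{\mathbf n}|\mathbf n\rangle\langle\mathbf n|,\qquad E_{\mathbf n}=\sum_jn_j\omega_j .$$
It describes $d$ bosonic modes holding $k-1$ or $k$ quanta. Its dimension is $D=D_{k-1}+D_k\le2\binom{d+k}{k}$.

Let $\psi_l(t)=D_l^{-1/2}\sum_{\mathbf n\in I_l}e^{-iE_{\mathbf n}t}|\mathbf n\rangle$, and let $\psi(t)=(\psi_{k-1}(t)\oplus\psi_k(t))/\sqrt2$.

The next lemma is the core of the construction. It reads a signal off $\psi(t)$ with a slowly varying observable. The norm of this observable is controlled by the supremum of the signal, however large its Fourier coefficients are.

**Lemma 1.** *Let $g$ be real with bandwidth $b\ge0$, and let $K\ge1$. There is an entire matrix function $A(t)$, Hermitian for real $t$, such that $\langle\psi(t)|A(t)|\psi(t)\rangle=g(t)$ for real $t$, and*
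$$\|A(t)\|\le(1+1/K)\,\Gamma\,\|g\|_{\mathbb R}\;e^{(2K+1)b|\operatorname{Im}t|}.$$
*In particular, $A$ is constant if $b=0$.*

*Proof.* Assume first that $b>0$. Let $J_{\mathbf n}$ be the closed interval centered at $E_{\mathbf n}$, with radius $Kb$ for $\mathbf n\in I_{k-1}$ and radius $(K+1)b$ for $\mathbf n\in I_k$. Define
$$U^2=\sum_{\mathbf n\in I_{k-1}}1_{J_{\mathbf n}},\qquad W^2=\sum_{\mathbf n\in I_k}1_{J_{\mathbf n}},\qquad U,W\ge0.$$
If $|\nu-\omega_j|\le b$ and $\mathbf n\in I_{k-1}$, then $J_{\mathbf n}+\nu\subset J_{\mathbf n+\mathbf e_j}$. The map $\mathbf n\mapsto\mathbf n+\mathbf e_j$ is injective, so
$$U(\xi)\le W(\xi+\nu)\qquad\forall\xi\in\mathbb R,\ \forall\nu\in\Omega+[-b,b].\tag{1}$$

Let $G$ be convolution with the spectral measure $\mu$ of $g$, acting on $L^2(\mathbb R)$. By Plancherel's theorem, $\|G\|=\|g\|_{\mathbb R}$. Let $\Pi_u$ and $\Pi'_w$ project onto the level sets $\{U=u\}$ and $\{W=w\}$. By (1), $\Pi'_wG\Pi_u=0$ whenever $w<u$. The finite sum
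$$Z(z)=\sum_{0<u\le w}(u/w)^z\,\Pi'_wG\Pi_u$$
is analytic and bounded on $\operatorname{Re}z\ge0$. On the imaginary axis it is $G$ multiplied on both sides by partial isometries. By the Phragmén–Lindelöf principle, $Z\equiv Z(1)$ has norm at most $\|g\|_{\mathbb R}$. Moreover, $WZ=GU$.

Define $X(t):\mathbb C^{I_{k-1}}\to L^2(\mathbb R)$ by
$$X(t)|\mathbf n\rangle=e^{-i(\xi-E_{\mathbf n})t}\,1_{J_{\mathbf n}}(\xi)/U(\xi),$$
and define $Y(t)$ on $\mathbb C^{I_k}$ in the same way using $W$. Pointwise Cauchy–Schwarz gives
$$\|X(t)\|\le\sqrt{2Kb}\,e^{Kb|\operatorname{Im}t|},\qquad\|Y(t)\|\le\sqrt{2(K+1)b}\,e^{(K+1)b|\operatorname{Im}t|}.$$
Furthermore, $X(t)\psi_{k-1}(t)=D_{k-1}^{-1/2}e^{-i\xi t}U$ and $Y(t)\psi_k(t)=D_k^{-1/2}e^{-i\xi t}W$. For real $t$,
$$\langle e^{-i\xi t}W,\,Z\,e^{-i\xi t}U\rangle=\int e^{i\xi t}\,G\big(e^{-i\xi t}U^2\big)\,d\xi=g(t)\int U^2=2KbD_{k-1}\,g(t).$$
Therefore
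$$B(t)=\frac{\sqrt{D_k/D_{k-1}}}{2Kb}\,Y(\bar t)^\dagger ZX(t)$$
is entire, obeys the stated norm bound, and satisfies $\langle\psi_k(t)|B(t)|\psi_{k-1}(t)\rangle=g(t)$. Take
$$A(t)=\begin{pmatrix}0&B(\bar t)^\dagger\\B(t)&0\end{pmatrix}.$$

For $b=0$, apply this construction with $b\to0^+$ and pass to a locally uniform subsequential limit. The limit is bounded and entire, hence constant. ∎

### 3.2 Localization in time

A damped signal is not band-limited. The next lemma shows that it is almost band-limited on each of a few time intervals. Their number does not depend on how widely the decay rates are spread.

**Lemma 2.** *Let $r$ be an integer such that $\eta\equiv13d^2e^{-r/6}<1$. There are times $0=T_0<T_1<\dots<T_L<T_{L+1}=\infty$, depending only on $P$ and $r$, with $L\le Cd^4r$ and the following property. For every real $f\in\mathscr V$ with $\|f\|\le1$ and every $1\le l\le L+1$, there is a real function $g_l$ of bandwidth $64dr/T_l$ such that*
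$$\|g_l\|_{\mathbb R}\le1+\eta,\qquad|g_l-f|\le2\eta\ \text{ on }[T_{l-1}/2,\,2T_l].$$

The proofs of Lemmas 2–4 are given in the Appendix.

### 3.3 A classical clock and a coarse model

Lemma 1 produces a time-dependent observable. A Markov chain can supply this time dependence exactly, provided it involves only real exponents.

**Lemma 3.** *Let $\mathscr E$ be an $m$-dimensional signal space with real exponents that contains the constants, and let $0<\epsilon\le1$. There is a continuous-time Markov chain with $M\le Cm^9/\epsilon^3$ states and occupation probabilities $p_x(t)$ with the following property. Every Hermitian matrix function $A(t)$ with entries in $\mathscr E$ can be written as*
$$A(t)=\sum_xp_x(t)A^{(x)},\qquad A^{(x)}=A^{(x)\dagger},\quad\|A^{(x)}\|\le(1+\epsilon)\sup_{t\ge0}\|A(t)\|.$$

The last ingredient is an exact model whose gain is poor but polynomial.

**Lemma 4.** *For every $m$-dimensional signal space $\mathscr U$, there is a trajectory in dimension $m+1$ that realizes every real $h\in\mathscr U$ with norm $7m^2\|h\|$.*

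### 3.4 Assembling the model

For an integer $R\ge1$ let $\pi_R(x)=e^{-x}\sum_{j<R}x^j/j!$. This is the probability that a Poisson variable of mean $x$ is less than $R$. It decreases in $x$, and Chernoff's bound gives
$$1-\pi_R(x)\le e^{-R/6}\ \ (x\le R/2),\qquad\pi_R(x)\le e^{-R/6}\ \ (x\ge2R),\qquad\pi_R(x)\le2^Re^{-x/2}.\tag{2}$$

*Proof of Theorem 2.* After replacing $\epsilon$ by $\epsilon/10$, it suffices to obtain the norm $(1+\epsilon)^5\Gamma$ for $\|f\|\le1$. Put
$$K=\lceil1/\epsilon\rceil,\qquad r=\lceil C_0(d+k+\ln(1/\epsilon))\rceil,\qquad R=768Kdr,$$
where $C_0$ is a large absolute constant. For $C_0$ large, $\eta\le\epsilon$ and $L2^{-R}\le\epsilon$.

*Step 1: local readouts.* Take $T_l$ and $g_l$ from Lemma 2. Lemma 1 gives matrix functions $A_l$ with
$$\|A_l(t)\|\le\Gamma'e^{\sigma_l|\operatorname{Im}t|},\qquad\Gamma'=(1+\epsilon)^2\Gamma,\qquad\sigma_l=R/(4T_l).$$
The last one, $A_{L+1}$, is constant.

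*Step 2: patching.* Let $\chi_l(t)=\pi_R(Rt/T_l)$ for $1\le l\le L$, with $\chi_0=0$ and $\chi_{L+1}=1$. The functions $\phi_l=\chi_l-\chi_{l-1}$ are nonnegative and sum to one. By (2), $\phi_l\le e^{-R/6}$ outside $[T_{l-1}/2,2T_l]$.

Let $\tilde A_l$ be the Taylor polynomial of $A_l$ at $0$ of degree less than $2R$. Bernstein's inequality for functions of exponential type gives $\|A_l^{(2R)}\|\le\Gamma'\sigma_l^{2R}$ on the real axis. Hence, for $l\le L$ and $t\ge0$,
$$\phi_l(t)\,\|A_l(t)-\tilde A_l(t)\|\le2^Re^{-2\sigma_lt}\,\Gamma'\,\frac{(\sigma_lt)^{2R}}{(2R)!}\le2^{-R}\,\Gamma'.$$
The matrix function $\tilde A=\sum_l\phi_l\tilde A_l$ therefore has norm at most $(1+\epsilon)^3\Gamma$ on $[0,\infty)$. Its entries lie in
$$\mathscr E=\operatorname{span}\{1,\ t^je^{-Rt/T_l}:\ j<3R,\ 1\le l\le L\},\qquad m\equiv\dim\mathscr E\le Cd^5r^2/\epsilon .$$
The residual $h(t)=f(t)-\langle\psi(t)|\tilde A(t)|\psi(t)\rangle$ is real and obeys
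$$\|h\|\le2\eta+3(L+1)e^{-R/6}+L2^{-R}\Gamma'\le C\,\Gamma d^6r\,e^{-r/6}.\tag{3}$$

*Step 3: making the readout autonomous.* Apply Lemma 3 to $\mathscr E$, and write the chain as a Lindbladian with one jump operator per transition. Run it alongside the Hamiltonian system, so that the joint state is
$$\sum_xp_x(t)|x\rangle\langle x|\otimes|\psi(t)\rangle\langle\psi(t)|.$$
The fixed observable $\sum_x|x\rangle\langle x|\otimes\tilde A^{(x)}$ then realizes $f-h$ with norm $(1+\epsilon)^4\Gamma$.

*Step 4: exact correction.* The residual lies in the signal space
$$\mathscr U=\mathscr V+\sum_{\mathbf n,\mathbf n'}e^{i(E_{\mathbf n}-E_{\mathbf n'})t}\,\mathscr E,\qquad\dim\mathscr U\le d+mD^2 .$$
By Lemma 4 and (3), a second trajectory realizes $h$ with norm at most $\Gamma\,(2dr/\epsilon)^CD^4e^{-r/6}$. Since $D\le2^{d+k+1}$, this is at most $\epsilon\Gamma$ once $C_0$ is large.

Take the direct sum of the two trajectories with weights $1/(1+\epsilon)$ and $\epsilon/(1+\epsilon)$, and divide each observable by its weight. The result realizes $f$ exactly, with norm $(1+\epsilon)^5\Gamma$. Its dimension is at most $MD+d+mD^2+1$, and both $m$ and $M$ are polynomial in $dk/\epsilon$. Neither trajectory depends on $f$. ∎

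*Upper bounds in Theorem 1.* For $\gamma\ge2$, take $\epsilon=1/10$ and $k=\lceil2d/\gamma^2\rceil\le d$. Then $1+d/k\le3\gamma^2/4$, so the gain is at most $\gamma$. If $k=1$, then $n\le(2d)^C$. Otherwise $k\le4d/\gamma^2$, and
$$\ln\binom{d+k}{k}\le k\ln\big(e(1+d/k)\big)\le\frac{4d}{\gamma^2}\ln(e\gamma^2).$$
For gain $1+\epsilon$, apply Theorem 2 with $\epsilon/3$ and $k=\lceil d/\epsilon\rceil$, and use $\ln\binom{d+k}{d}\le d\ln(e(2+1/\epsilon))$. ∎

## 4 Optimality

We use the known fact that finite-dimensional quantum dynamics are asymptotically unitary.

- If $\Phi$ is a channel on $\mathbb C^n$ and $\rho$ is a state, there are a unitary $V$ and a state $\sigma$ with $\Phi^{n!\,t}(\rho)-V^t\sigma V^{-t}\to0$ as the integer $t\to\infty$. This holds because $\Phi$ acts on its peripheral eigenspace by permuting at most $n$ blocks and conjugating each by a unitary [14, Theorem 8].
- If $\mathcal L$ is a Lindblad generator and $\rho$ is a state, there are a Hamiltonian $H$ and a state $\sigma$ on the same space with $e^{\mathcal Lt}(\rho)-e^{-iHt}\sigma e^{iHt}\to0$ [8, Theorem 1].

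### 4.1 An entropy inequality

Let $\Psi(\alpha)=\frac{\alpha^2}{12}\ln(e^3/\alpha^2)$. This function is increasing and convex on $[0,1]$.

**Lemma 5.** *Let $\mu$ be a finitely supported probability distribution on an abelian group, and let $\theta_1,\dots,\theta_N$ be elements that are independent over $\mathbb Z$. Then the Shannon entropy of $\mu$, in nats, satisfies*
$$\mathsf H(\mu)\ge\sum_{j=1}^N\Psi(\alpha_j),\qquad\alpha_j=\sum_E\sqrt{\mu(E)\,\mu(E+\theta_j)} .$$

*Proof.* First let $p$ be a distribution on $\mathbb Z$, with $\alpha=\sum_i\sqrt{p_ip_{i+1}}$ and $u=1-\max_ip_i$. Splitting the vector $\sqrt p$ into its largest entry and a remainder of norm $\sqrt u$ shows that $\alpha\le2\sqrt u$.

All other probabilities are at most $u$, so $\mathsf H(p)\ge u\ln(1/u)$. Also $\mathsf H(p)\ge-\ln(1-u)\ge u$. The average of these two bounds increases with $u$, whence
$$\mathsf H(p)\ge\frac u2\ln\frac eu\ge\frac{\alpha^2}8\ln\frac{4e}{\alpha^2}\ge\Psi(\alpha).$$

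In general, write $E=E_0+\sum_jX_j\theta_j$, where $E_0$ represents a coset of the subgroup generated by the $\theta_j$. By the chain rule, and since conditioning lowers entropy,
$$\mathsf H(\mu)\ge\sum_j\mathsf H\big(X_j\mid E_0,(X_i)_{i\ne j}\big).$$
The number $\alpha_j$ is the average of $\alpha$ over the conditional distributions of $X_j$. Jensen's inequality completes the proof. ∎

### 4.2 A hard instance with one observable

**Theorem 3.** *For all $N\ge1$ and $\gamma\ge1$ there is a normalized QSO, with one initial state, one observable and linear dimension $4N-2$, that has the following property. If a Lindblad model on $\mathbb C^n$ with an observable of norm at most $\gamma$ reproduces its output within $1/4$ for all $t\ge0$, then*
$$\ln n\ge\frac{N\ln(2\gamma)}{96\,\gamma^2}.\tag{4}$$

*Proof.* Choose $\omega_1,\dots,\omega_N>0$ such that $\omega_1,\dots,\omega_N,2\pi$ are rationally independent. Take $N$ spins with Hamiltonian $\frac12\sum_j\omega_j\sigma_z^{(j)}$, initialized in $|+\rangle^{\otimes N}$.

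Add a classical pointer with states $1,\dots,N$, starting at $1$. For $0<\kappa<1$, put $a_j=\kappa^{2j}$ for $j<N$ and $a_N=0$. The pointer jumps from $i$ to any $j>i$ at rate $a_{j-1}-a_j$. It is at a position at most $j$ with probability $e^{-a_jt}$. The observable $O=\sum_j|j\rangle\langle j|\otimes\sigma_x^{(j)}$ has norm one and output
$$y_\kappa(t)=e^{-a_1t}\cos\omega_1t+\sum_{j=2}^N\big(e^{-a_jt}-e^{-a_{j-1}t}\big)\cos\omega_jt .$$
This function has exactly $4N-2$ distinct exponents.

Let $t_j$ be the first multiple of $2\pi/\omega_j$ after $\kappa^{1-2j}$. For each fixed $t\ge0$,
$$y_\kappa(t_j+t)\to\cos\omega_jt\qquad\text{as }\kappa\to0.$$

Suppose that for every $\kappa$ some model violates (4). Along a sequence $\kappa\to0$, these models have the same dimension $n$. The channels $e^{\check{\mathcal L}}$, the initial states, and the observables $e^{\check{\mathcal L}^\dagger t_j}(\check O)$ all range over compact sets. A subsequential limit gives a channel $\Phi$, a state $\rho$, and observables $O_j$ of norm at most $\gamma$, such that
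$$\big|\operatorname{tr}[O_j\Phi^t(\rho)]-\cos\omega_jt\big|\le\tfrac14\qquad\forall t\in\mathbb N_0 .$$

Take $V$ and $\sigma$ as above. Write $V=\sum_Ee^{-iE}\Pi_E$ with $E\in\mathbb R/2\pi\mathbb Z$, and set $\theta_j=n!\,\omega_j$ and $\mu(E)=\operatorname{tr}(\Pi_E\sigma)$. Averaging the last inequality at the times $n!\,t$ against $e^{-i\theta_jt}$ gives
$$\frac14\le\Big|\sum_E\operatorname{tr}\big(O_j\,\Pi_E\sigma\Pi_{E+\theta_j}\big)\Big|\le\gamma\sum_E\sqrt{\mu(E)\mu(E+\theta_j)} .$$
The distribution $\mu$ has at most $n$ atoms. By Lemma 5, $\ln n\ge N\Psi(1/(4\gamma))$. This implies (4), a contradiction. ∎

*Lower bounds in Theorem 1(i) and (ii).* Take $N=\lfloor(d+2)/4\rfloor\ge d/5$. Theorem 3 gives the term $d\log\gamma/\gamma^2$. An exact model on $\mathbb C^n$ is also a linear model of dimension $n^2$, so $n^2\ge4N-2\ge2$. This gives the term $\log d$. Finally, $Q(d,1+\epsilon)\ge Q(d,2)$. ∎

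### 4.3 Unit gain

**Proposition 1.** *For every $n$ there is a normalized QSO of linear dimension $4$ that has no exact model of gain one in dimension at most $n$.*

*Proof.* Let $\ell>3\cdot2^{n^2}$ be odd, and let $f(t)=\cos t-\cos\ell t$. If $\cos t=\pm1$, then $\cos\ell t=\pm1$ with the same sign, so $\|f\|<2$. Fix $\beta$ with $\|f\|<\beta<2$. By Theorem 2, $y=f/\beta$ is the output of a normalized QSO.

Suppose that $y$ has a model of gain one in dimension at most $n$. Asymptotic unitarity and almost periodicity give
$$y(t)=\operatorname{tr}\big(\check Oe^{-iHt}\sigma e^{iHt}\big),\qquad H=\sum_EE\,\Pi_E,\quad\|\check O\|\le1 .$$
For an integer $x$ let $|x|_*=\min\{|a|+|b|:a,b\in\mathbb Z,\ x=a+b\ell\}$, and let $|x|_*=\infty$ for other real $x$. There are at most $n^2$ energy differences. Hence, for some $\varrho\in\{1,2,4,\dots,2^{n^2}\}$, no difference has $|E'-E|_*\in(\varrho,2\varrho]$. The condition $|E'-E|_*\le\varrho$ is then an equivalence relation on the energies.

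Define $w(a+b\ell)=(-1)^b$ when $|a|+|b|\le\varrho$, and $w=0$ elsewhere. No nontrivial relation $a+b\ell=0$ has $|a|+|b|\le3\varrho$. Thus $w$ is well defined, and on each equivalence class $w(E'-E)=s(E)s(E')$ for some signs $s(E)$. It follows that
$$\sigma'=\sum_{E,E'}w(E'-E)\,\Pi_E\sigma\Pi_{E'}$$
is a state.

In terms of the Fourier coefficients of $y$, we have $\operatorname{tr}(\check O\sigma')=\sum_xw(x)\hat y(x)=2/\beta>1$. This contradicts $\|\check O\|\le1$. ∎

This completes the proof of Theorem 1.

## 5 Illustrative applications

### 5.1 Several or unknown initial conditions

Consider initial states $\rho_1,\dots,\rho_s$, and a joint linear model of dimension $d$. All outputs $y_{ia}(t)=\operatorname{tr}[O_ie^{\mathcal Lt}(\rho_a)]$ lie in one signal space of dimension $d$. Let $\check\rho$ be the initial state from Theorem 2, and let $\check O_f$ be the observable that realizes $f$. Add an idle register and set
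$$\check\rho_a=\check\rho\otimes|a\rangle\langle a|,\qquad\check O_i=\sum_a\check O_{y_{ia}}\otimes|a\rangle\langle a| .$$
The upper bounds of Theorem 1 then hold with $\lceil\log_2s\rceil$ extra qubits. If the $\rho_a$ are linearly independent, $\rho_a\mapsto\check\rho_a$ extends to a linear reduction map, as required in [1, Problem 1].

An unknown initial state can be loaded by a physical operation, at the price of a larger gain.

**Corollary 1.** *Let $\|O_i\|\le1$, and let the observable Krylov space $\operatorname{span}\{\mathcal L^{\dagger j}(O_i)\}$ have dimension $d\ge1$. There are a channel $\mathcal R$, a Lindblad generator $\check{\mathcal L}$ in dimension at most $(2d)^C$, and observables with $\|\check O_i\|\le2d\sqrt{d+1}$, such that for every state $\rho$ and all $t\ge0$,*
$$\operatorname{tr}[O_ie^{\mathcal Lt}(\rho)]=\operatorname{tr}[\check O_ie^{\check{\mathcal L}t}\mathcal R(\rho)] .$$

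*Proof.* Choose an Auerbach basis $X_1,\dots,X_d$ of the Hermitian part of the Krylov space, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $e^{\mathcal L^\dagger t}(O_i)=\sum_af_{ia}(t)X_a$, where the $f_{ia}$ are real, have $\|f_{ia}\|\le1$, and lie in one signal space of dimension $d$. Apply Theorem 2 with $k=\epsilon=1$, add an idle register, and set
$$\mathcal R(\rho)=\check\rho\otimes\sum_{a,\pm}\frac{\operatorname{tr}[(\mathbb 1\pm X_a)\rho]}{2d}\,|a,\pm\rangle\langle a,\pm|,\qquad\check O_i=d\sum_{a,\pm}\pm\,\check O_{f_{ia}}\otimes|a,\pm\rangle\langle a,\pm| .$$
The resulting expectation is $\sum_af_{ia}(t)\operatorname{tr}(X_a\rho)$, as required. ∎

### 5.2 Boundary-driven XX chain

Take the boundary-driven chain of $N$ spins studied in [1], with the anisotropy set to zero. The outputs are the local magnetizations and the normalized spin currents.

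The magnetizations generate all diagonal matrices. The currents connect configurations that differ by an exchange of neighbors. Together they generate the commutant of the total magnetization, which has dimension $\binom{2N}{N}$. The observable-based algebraic reduction of [1] therefore retains all $N$ qubits.

On the other hand, the Jordan–Wigner transformation places the Krylov space inside $\operatorname{span}\{\mathbb 1,c_j^\dagger c_l\}$, so $d\le N^2+1$. Our results give exact Lindblad models on $O(\log N)$ qubits. The gain is $O(N)$ for any specified initial state, and $O(N^3)$ for an unknown one.

## 6 Conclusions and outlook

For a fixed initial state and any gain above one, the linear dimension bounds the size of an exact quantum model, and Theorem 1 gives the optimal order of this bound. The enlargement from Krylov spaces to algebras in [1] can be unboundedly costly, but by Proposition 1 the same is true of every method of gain one.

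Several questions remain open.

(i) We have not determined the optimal dependence on $\epsilon$ in Theorem 1(ii), nor the optimal gain in Corollary 1.

(ii) Our bounds concern the norm of the readout. The trade-off with its variance may differ.

(iii) The exponent $C$ in Theorem 2 is large, and the models are not local. We make no claim about the cost of computing them or of compiling them into gates.

## Appendix A: Technical proofs

### A.1 Proof of Lemma 2

Throughout, $f\in\mathscr V$ is real and $\|f\|\le1$.

**Claim 1 (one octave).** *For every $T>0$ there is a real $g$ of bandwidth $b=64dr/T$ with $\|g\|_{\mathbb R}\le1+\eta$ and $|g-f|\le\eta$ on $[T/4,2T]$.*

Let $a=8r/T$, so that $b=8da$. Let $\phi(t)=\pi_{32r}(at)-\pi_r(at)$ for $t\ge0$, and extend $\phi f$ by zero to $t<0$. Then $0\le\phi\le1$, and (2) gives $1-\phi\le2e^{-r/6}$ on $[T/4,2T]$.

The Laplace transform $F$ of $f$ is a strictly proper rational function with denominator $P$. It satisfies $|F(z)|\le1/\operatorname{Re}z$ for $\operatorname{Re}z>0$. The Fourier transform of $\phi f$ is
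$$\widehat{\phi f}(\nu)=\sum_{j=r}^{32r-1}\frac{(-a)^j}{j!}F^{(j)}(a+i\nu).$$

Let $z^*$ be the mirror image of $z$ in the line $\operatorname{Re}z=a$. The maximum principle gives
$$|F(z)|\le\frac1a\prod_{j=1}^d\frac{|z^*-\lambda_j|}{|z-\lambda_j|}\qquad\text{for }\operatorname{Re}z\le a .$$
Suppose that $\Delta\equiv\operatorname{dist}(\nu,\Omega)\ge b$, and consider the disc of radius $\Delta/(4d)$ about $a+i\nu$. On this disc $|z-\lambda_j|\ge3\Delta/4$ and $|z-z^*|\le\Delta/(2d)$, so each factor is at most $1+2/(3d)$. Thus $|F|\le2/a$ on the whole disc. Cauchy's estimates give
$$|\widehat{\phi f}(\nu)|\le\frac4a\Big(\frac b{2\Delta}\Big)^r,\qquad\int_{\Delta>b}|\widehat{\phi f}|\,d\nu\le64d^2\,2^{-r}.$$

Let $g$ be the inverse Fourier transform of $\widehat{\phi f}$ restricted to $\Omega+[-b,b]$. It is real because $\Omega=-\Omega$, and $\|g-\phi f\|_{\mathbb R}\le11d^22^{-r}$. This proves Claim 1.

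**Claim 2 (gaps).** *Put $\delta=3^{-d}\eta/2$ and $\Lambda=2(3/\delta)^{2d^2}$. Let $0\le\tau<T\le\infty$, and suppose that no positive rate $\beta_j$ lies in $[1/(\Lambda T),\Lambda/\tau]$. If $T=\infty$, then $\|S_\tau(f-f_0)\|\le\eta$. If $T<\infty$, there is $u\ge T$ with $\|S_\tau(S_uf-f)\|\le\eta$.*

Split $\mathscr V$ into the *fast* spectral subspace of $\partial$, where $\beta_j>\Lambda/\tau$, and the *slow* one. On the fast subspace, the contraction $S_{\tau/d}$ has eigenvalues of modulus at most $\zeta=e^{-\Lambda/d}$. By the Cayley–Hamilton theorem,
$$\|S_\tau|_{\rm fast}\|\le(1+\zeta)^d-1\le2^d\zeta .$$
Our choice of $\Lambda$ ensures that $2\cdot6^d\zeta\le\eta/2$. If $T=\infty$, then $f-f_0$ is fast and has norm at most $2$, which settles this case.

Now let $T<\infty$. The contractions on $\mathscr V$ form the unit ball of a normed space of real dimension $2d^2$. By comparing volumes, at most $\Lambda/2$ of them can be at mutual distances greater than $\delta$. Applying this to $S_T,S_{2T},\dots$ gives $u\ge T$ and $v\le\Lambda T/2$ with $\|S_v(S_u-1)\|\le\delta$.

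The slow eigenvalues $z_j$ of $S_v$ have modulus at least $e^{-1/2}>1/2$. Hence the coefficients of
$$p(z)=\prod_{\rm slow}(1-z/z_j)=1-zq(z)$$
have absolute sum at most $3^d$. The operator $p(S_v)$ maps $\mathscr V$ into the fast subspace. For $h=S_uf-f$ we obtain
$$\|S_\tau h\|\le\|S_\tau p(S_v)h\|+\|q(S_v)S_vh\|\le2\cdot6^d\zeta+3^d\delta\le\eta .$$
This proves Claim 2.

**Choice of the times.** Let $T_1<\dots<T_L$ be the integer powers of $2$ that lie in
$$\bigcup_{\beta_j>0}\big[1/(4\Lambda\beta_j),\ 4\Lambda/\beta_j\big].$$
Since $\log\Lambda\le Cd^3r$, we have $L\le Cd^4r$. If $T_l=2T_{l-1}$, Claim 1 with $T=T_l$ provides $g_l$.

Otherwise, put $\tau=T_{l-1}/2$ and $T=2T_l$. The hypothesis of Claim 2 holds. Indeed, if some $\beta_j$ violated it, the corresponding interval above would contain a power of $2$ in $[2T_{l-1},T_l/2]$, which is impossible.

If $T=\infty$, take $g_l=f_0$. If $T<\infty$, take $u$ from Claim 2, apply Claim 1 at the scale $u$ to obtain $g$, and set $g_l(t)=g(t+u)$. Its bandwidth is $64dr/u\le64dr/T_l$. For $t\in[\tau,T]$ we have $t+u\in[u,2u]$, so
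$$|g_l(t)-f(t)|\le|g(t+u)-f(t+u)|+|f(t+u)-f(t)|\le2\eta .\qquad∎$$

### A.2 Proof of Lemma 3

We use two published inequalities for real sums $u(t)=c_0+\sum_{j=1}^{m-1}c_je^{-\beta_jt}$ with $\beta_j>0$.

- Newman's inequality [15] states that $\|u'\|\le11\big(\sum_j\beta_j\big)\|u\|$.
- The Borwein–Erdélyi inequality [16], applied on $[0,2t]$, gives $|u'(t)|\le2m\|u\|/t$.

Both extend to repeated exponents by taking limits. They extend to complex coefficients by multiplying by a phase and taking real parts.

Write $\mathscr E=\mathscr E_1$, where
$$\mathscr E_j=\ker\Big[\partial\prod_{i=j}^{m-1}(\partial+\beta_i)\Big],\qquad\beta_1\ge\dots\ge\beta_{m-1}>0 .$$
Put $\theta=\epsilon/(4m)$ and $\tau_j=2m/(\theta\beta_j)$. On $\mathscr E_j$, the two inequalities give
$$\|\partial\|\le11m\beta_j,\qquad\|(1+\partial/\beta_j)S_{\tau_j}\|\le1+\theta .$$

Let $N=\lceil Cm^5/\theta^3\rceil$ and $h=\tau_j/N$. Taylor's formula gives $\|1+h\partial-S_h\|\le h^2\|\partial\|^2/2$. For all $i\le N$ and $C$ large, it follows that
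$$\|(1+h\partial)^i-S_{ih}\|\le\exp\big(242m^4/(\theta^2N)\big)-1\le\theta/(12m).$$
Thus $(1+\partial/\beta_j)(1+h\partial)^N$ maps $\mathscr E_j$ into $\mathscr E_{j+1}$ with norm at most $1+2\theta$.

Apply these factors in order, for $j=1,\dots,m-1$. This produces a sequence $u_0=u$, $u_{x+1}=(1+h_x\partial)u_x$, with all $h_x>0$, of length $M\le Cm^9/\epsilon^3$. Its last term is constant, and
$$\|u_x\|\le(1+2\theta)^m\|u\|\le(1+\epsilon)\|u\|\qquad\forall x.$$

The relations $u_x'=(u_{x+1}-u_x)/h_x$ are the backward Kolmogorov equations of a birth chain with rates $1/h_x$ and an absorbing last state. Starting the chain at $0$ gives $u(t)=\sum_xp_x(t)u_x(0)$. The functionals $u\mapsto u_x(0)$ are linear, commute with complex conjugation, and have norm at most $1+\epsilon$. Applying them to the matrix elements of $A(t)$ proves the lemma. ∎

### A.3 Proof of Lemma 4

The first step follows the interpolation method of Nikolski [17], together with the peak-gain bound of Boyd and Doyle [18].

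*Step 1.* We show that each $h\in\mathscr U$ can be written as $h(t)=\int e^{i\nu t}d\mu(\nu)$ for $t\ge0$, with total variation $\|\mu\|\le7m\|h\|$.

The trigonometric part $h_0$ has at most $m$ coefficients, each bounded by $\|h\|$. The decaying part $\tilde h=h-h_0$ has norm at most $2\|h\|$.

For $\varphi\in L^1(0,\infty)$ let $\tilde\varphi(z)=\int_0^\infty e^{zt}\varphi(t)\,dt$, and suppose that $|\tilde\varphi|\le1$ on the imaginary axis. The integral $\int\tilde h\varphi$ depends only on at most $m$ values and derivatives of $\tilde\varphi$ in the open left half-plane. By Nevanlinna–Pick–Schur interpolation, a Blaschke product of degree at most $m$ has the same data. Write it as
$$\omega+\int_0^\infty e^{zt}\kappa(t)\,dt,\qquad|\omega|=1 .$$
The Hankel operator with kernel $\kappa(t+t')$ has rank at most $m$ and norm at most one. Its Schmidt expansion, evaluated at $t'=t$, gives $\int|\kappa(2t)|\,dt\le m$. Therefore
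$$\Big|\int\tilde h\varphi\Big|=\Big|\omega\tilde h(0)+\int\tilde h\kappa\Big|\le(2m+1)\|\tilde h\| .$$
The Hahn–Banach theorem in $C_0(\mathbb R)$ now yields a representing measure for $\tilde h$ of at most this total variation. Altogether, $\|\mu\|\le(5m+2)\|h\|\le7m\|h\|$.

*Step 2.* Apply Step 1 to an Auerbach basis of $\mathscr U$, obtaining measures $\mu_1,\dots,\mu_m$. Let $\varsigma$ be the probability measure proportional to $\sum_a|\mu_a|$. Then each $h\in\mathscr U$ can be written as
$$h(t)=\int v(\nu)e^{i\nu t}d\varsigma(\nu),\qquad\|v\|_{L^2(\varsigma)}\le7m^2\|h\| .$$
Let $|h|_*$ be the least $L^2(\varsigma)$ norm of a function $v$ that represents $h$. This is a Hilbert norm on $\mathscr U$, with
$$|h(0)|\le|h|_*\le7m^2\|h\|,\qquad|S_th|_*\le|h|_* .$$

*Step 3.* We use the coherence encoding of [2]. Let $F$ be the adjoint of $\partial$ for this inner product, so that $F+F^\dagger\le0$. Let $e\in\mathscr U$ represent evaluation at $0$, so that $|e|_*\le1$. On $\mathbb C|0\rangle\oplus\mathscr U$, with $F|0\rangle=0$, define
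$$\check{\mathcal L}(\rho)=F\rho+\rho F^\dagger-\operatorname{tr}[(F+F^\dagger)\rho]\,|0\rangle\langle0|,$$
$$\check\rho=\tfrac12\big(|0\rangle+|e\rangle\big)\big(\langle0|+\langle e|\big)+\tfrac12\big(1-|e|_*^2\big)|0\rangle\langle0| .$$
These are a Lindblad generator and a state. The off-diagonal block evolves as $\frac12e^{Ft}|e\rangle\langle0|$. The observable $|h\rangle\langle0|+|0\rangle\langle h|$ has norm $|h|_*$, and for real $h$ its expectation is $\operatorname{Re}\langle e,S_th\rangle=h(t)$. ∎

## References

[1] T. Grigoletto, Y. Tao, F. Ticozzi and L. Viola, *Exact model reduction for continuous-time open quantum dynamics*, Quantum (2025); arXiv:2412.05102.

[2] M. M. Wolf and D. Pérez-García, *Assessing quantum dimensionality from observable dynamics*, Phys. Rev. Lett. 102, 190504 (2009); arXiv:0901.2542.

[3] Z.-X. Shang, N. Guo, D. An and Q. Zhao, *Design nearly optimal quantum algorithm for linear differential equations via Lindbladians*, arXiv:2410.19628.

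[4] M. I. Khan, *Autonomous Lindblad realizability of nonunitary linear dynamics with a Carleman lattice Boltzmann application*, arXiv:2608.09808.

[5] R. D. Somma, R. King, R. Kothari, T. E. O'Brien and R. Babbush, *Shadow Hamiltonian simulation*, arXiv:2407.21775.

[6] A. Monràs and A. Winter, *Quantum learning of classical stochastic processes: the completely positive realization problem*, arXiv:1412.3634.

[7] M. Fanizza, J. Lumbreras and A. Winter, *Quantum theory in finite dimension cannot explain every general process with finite memory*, arXiv:2209.11225.

[8] T. Grigoletto, A. Sarlette, F. Ticozzi and L. Viola, *Approximate reduced Lindblad dynamics via algebraic and adiabatic methods*, arXiv:2603.11982.

[9] M. Casanova, K. Ohki and F. Ticozzi, *Quantum model reduction based on Oja's flow*, arXiv:2607.26669.

[10] A. Barvinok, *Thrifty approximations of convex bodies by polytopes*, arXiv:1206.3993.

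[11] A. Nayak, *Optimal lower bounds for quantum automata and random access codes*, Proc. 40th IEEE FOCS (1999).

[12] J. Friedman and J.-P. Tillich, *Generalized Alon–Boppana theorems and error-correcting codes*, SIAM J. Discrete Math. 19 (2005).

[13] C. A. O'Cinneide, *Characterization of phase-type distributions*, Stochastic Models 6 (1990).

[14] M. M. Wolf and D. Pérez-García, *The inverse eigenvalue problem for quantum channels*, arXiv:1005.4545.

[15] D. J. Newman, *Derivative bounds for Müntz polynomials*, J. Approx. Theory 18 (1976).

[16] P. Borwein and T. Erdélyi, *A sharp Bernstein-type inequality for exponential sums*, J. Reine Angew. Math. 476 (1996).

[17] N. Nikolski, *Condition numbers of large matrices, and analytic capacities*, St. Petersburg Math. J. 17 (2006).

[18] S. Boyd and J. Doyle, *Comparison of peak and RMS gains for discrete-time systems*, Systems Control Lett. 9 (1987).
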